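\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,xspace,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}_\alpha(L)}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ncge}{\text{NCGE}\xspace}
\newcommand{\ncpc}{\text{NCPC}\xspace}

\title{\textbf{On the minimax rate of clustering network-valued data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of networks on a common set of nodes can be modeled as a mixture of
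graphons. Mukherjee, Sarkar and Lin showed that such a sample can be clustered
when the graphons are further apart than the error of estimating one of them from
a single network. We determine how far apart they actually need to be. For
H\"older graphons of any smoothness, with unknown latent positions, we find the
separation that is necessary and sufficient for a misclustering proportion of
$e^{-s}$. The bounds match up to constant factors, simultaneously in $s$, the
number of nodes $n$, the number of networks $T$ and the sparsity. For dense
Lipschitz graphons there are four regimes in $T$. At $T=n$, for example, the
critical mean squared distance is $n^{-5/3}(\log n)^{1/3}$, compared with
$n^{-1}\log n$ for the bound based on graphon estimates and $n^{-3/2}$ for
mixtures without structure. The upper bound follows from an oracle inequality that
holds for arbitrary link probabilities. The procedure attaining it adapts to the
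smoothness, but does not run in polynomial time.
\end{abstract}

\section{Introduction}
Networks are now often collected in samples. A brain imaging study produces one
network per subject, and a trade database produces one per commodity. The nodes
are the same throughout such a sample, while the networks may come from several
populations. A basic task is to recover these populations without any labels.

Mukherjee, Sarkar and Lin \cite{msl} formalized this task through the
\emph{graphon mixture model}, in which each of $T$ networks on $n$ nodes is drawn
from one of $K$ link probability matrices $\Pi_1,\dots,\Pi_K$. Their algorithm
\ncge estimates the link probabilities of every network and spectrally clusters
the distances between the estimates. Their Theorem 4.1 bounds the resulting
eigenvector error by the total estimation error. For two equally large populations
with $\|\Pi_1-\Pi_2\|_F=nd$, it gives a misclustering proportion of order at most
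\begin{equation}\label{eq:old}
\frac{\log n}{nd^2}
\end{equation}
when the graphons are Lipschitz and a minimax graphon estimator is used. This
bound decays only polynomially in $d$, and it does not improve with $T$.

Two savings are possible. The networks can be pooled, and one can tell two
populations apart without estimating either accurately. We ask what these savings
amount to: \emph{what is the smallest separation at which a mixture of smooth
graphons can be clustered with a given accuracy?}

We answer this question up to constants. We first construct a procedure, Network
Clustering by Paired Contrasts (\ncpc), and prove an oracle inequality for it
(Theorem~\ref{thm:oracle}). With no assumption on the graphons, it already
replaces \eqref{eq:old} by $C\exp(-c\min\{n^2d^2,\,Tn^2d^4\})$. For smooth
graphons it can do polynomially better than this. Our main result,
Theorem~\ref{thm:main}, gives the resulting rate and shows that no procedure can
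improve on it, even by a logarithmic factor.

Section~\ref{sec:related} reviews earlier work. The model and the procedure appear
in Section~\ref{sec:framework}, and the results in Section~\ref{sec:theory}.
Section~\ref{sec:disc} discusses their limitations. All proofs are in the
appendix.

\section{Related work}\label{sec:related}
We describe earlier results on clustering first, and then the sources of the ideas
in our proofs.

\ncge can be run with singular value thresholding \cite{chatterjee} or
neighborhood smoothing \cite{zlz}. Its guarantee is limited by the minimax rate of
estimation from one network \cite{glz,ktv}. The recent paper \cite{cjkl} extends
the approach to hierarchies of populations. Networks without node correspondence,
which we do not consider, are treated in \cite{msl,svg}.

A second line of work pools the networks under block or low-rank assumptions
\cite{jllx,alma,pensky,lx}. The closest result of this kind is that of Lyu, Li and
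Xia \cite{llx}, who obtain the optimal error exponent for a mixture of two
blockmodels under rank, conditioning and balance assumptions. They find the sharp
constant in the exponent, which we do not. Their assumptions do not cover H\"older
classes, whose members may have infinite rank and no separated communities.

A third line treats mixtures in $\R^N$ with no structure. For Gaussian mixtures
with clusters of size $m$, the squared separation that corresponds to error
$e^{-s}$ is $s+\sqrt{Ns/m}$ \cite{gv,ndaoud,egv24}. This is one branch of our
rate, and we claim no novelty for its form. For Gaussian biclustering,
\cite{egv25} shows that a latent partition of the features can lower this
threshold. The sufficient conditions there hold up to logarithms and require the
groups of features to be separated. They contain an analogue of the term
$k\sqrt{n\log k}/m$ below. To our knowledge, the minimax separation for mixtures
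of smooth graphons on common nodes was not previously known.

That discrimination is easier than estimation is a classical theme of
nonparametric testing \cite{ingster}. It was developed for classification from
labeled samples in \cite{gp,ghp}, where the coordinates in which the signal is
smooth are known. Our procedure uses exponential weights \cite{catoni} and the
Le~Cam--Birg\'e principle of building estimators from tests \cite{birge}. Its
analysis uses the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen
\cite{mos}. The lower bound combines Assouad's method \cite{tsybakov}, Ingster's
random bumps \cite{ingster}, and second moment calculations of the type used for
blockmodels with many communities \cite{bmnn}.

\section{A framework for clustering networks on common nodes}\label{sec:framework}
Let $n\ge2$ and $N=\binom n2$. We identify a symmetric matrix having zero diagonal
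with the vector in $\R^N$ of its entries above the diagonal, and write $\|\cdot\|$
for the Euclidean norm. Fix integers $K\ge2$, $m\ge3$ and $B\ge1$. Let $\Z$ be the
set of labelings $z\in[K]^T$ whose $K$ classes all have size in $[m,Bm]$. We
assume that $\Z$ is nonempty and treat $B$ as a constant, so $m\asymp T/K$.

We observe independent adjacency matrices $A_1,\dots,A_T$ with independent entries
\begin{equation}\label{eq:model}
(A_i)_{uv}\sim\mathrm{Bernoulli}\big((\Pi_{z_i^*})_{uv}\big),\qquad u<v,
\end{equation}
where $z^*\in\Z$ and $\Pi_1,\dots,\Pi_K\in[0,\rho]^N$ are unknown and
$\rho\in(0,1]$ is a known bound. In \cite{msl} the labels are i.i.d.\ with fixed
positive weights. They then belong to such a set $\Z$ outside an event of
probability exponentially small in $T$, and one may condition on them. The loss
and the separation are
\[
\ell(z,z^*)=\frac1T\min_{\varsigma}\#\{i:z_i\ne\varsigma(z_i^*)\},\qquad
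\Delta^2=\min_{l\ne l'}\frac{\|\Pi_l-\Pi_{l'}\|^2}{\rho},
\]
where $\varsigma$ ranges over permutations of $[K]$. In the notation of
\eqref{eq:old}, $\Delta^2=n^2d^2/(2\rho)$.

For $\alpha,L>0$, put $r=\lceil\alpha\rceil-1$. Let $\F$ consist of the symmetric
$C^r$ functions $f:[0,1]^2\to[0,1]$ whose partial derivatives of orders
$1,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are
$(\alpha-r)$-H\"older with constant $L$. A \emph{smooth graphon mixture} is the
model \eqref{eq:model} with
\begin{equation}\label{eq:graphon}
(\Pi_l)_{uv}=\rho f_l(\xi_u,\xi_v),\qquad f_l\in\F,
\end{equation}
for unobserved positions $\xi_1,\dots,\xi_n\in[0,1]$.

\subsection{Learning a contrast}
A \emph{dictionary} is a countable indexed family of nonzero subspaces
$V\subseteq\R^N$ with weights $\omega(V)$ such that $\sum_Ve^{-\omega(V)}=1$.
Write $P_V$ for the orthogonal projection onto $V$, and put $t=\lfloor m/3\rfloor$.

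Algorithm~\ref{alg:contrast} takes $2t$ differences of adjacency matrices and
returns a vector $\hat w\in[-1,1]^N$, which we call a contrast. The aim is for
$\ip{\hat w}{\cdot}$ to separate two populations. For this, $\hat w$ needs only a
weak correlation with the difference of their means. Let $\nu$ be the law on
$\{-1,0,1\}$ with $\nu(1)=\nu(-1)=\rho/3$.

\begin{algorithm}[H]
\caption{A contrast from $Y_1,\dots,Y_{2t}\in\{-1,0,1\}^N$}\label{alg:contrast}
\begin{algorithmic}[1]
\State {\bf Resampling.} Independently replace each entry of $Y_1,\dots,Y_t$, with
probability $1/2$, by a draw from $\nu$. Let $\bar Y'$ be the average of the
resulting $t$ vectors.
\State {\bf Projection.} Independently draw $V$ with probability $e^{-\omega(V)}$
and an integer $j\ge1$ with probability $2^{-j}$. Set
\[
y=\frac{\kappa}{\rho}P_V\bar Y',\qquad
\kappa=\frac1{72}\min\Big\{1,\sqrt{tj/\dim V}\Big\},
\]
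and obtain $w$ by truncating each entry of $y$ to $[-1,1]$. Let $\pi$ be the
conditional law of $w$ given $Y_1,\dots,Y_t$.
\State {\bf Aggregation.} With
$S(w)=\sum_{i=t+1}^{2t}(\ip w{Y_i}-6\rho\|w\|^2)$, return
\[
\hat w=\frac{\int w\,e^{S(w)}\,\pi(dw)}{\int e^{S(w)}\,\pi(dw)}.
\]
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Note:} Quadratic forms in sparse Bernoulli variables can have
heavy tails. The resampling step lets us avoid them. We check, using only second
moments, that $w$ is useful with probability $1/2$ for the right $V$ and $j$.
Reverse hypercontractivity then shows that $\pi$ gives enough mass to useful
vectors for all but an exponentially unlikely set of samples.

\subsection{From contrasts to clusters}
For a candidate labeling $z'\in\Z$, list each class in increasing order and deal
it cyclically into three \emph{folds}. Each fold has at least $t$ elements. A
\emph{certificate} of size $p\ge1$ is a pair $(z',\mathcal P)$, where $\mathcal P$
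consists of $p$ disjoint ordered pairs $(i,i')$ with $z'_i\ne z'_{i'}$, and the
paired indices in any one class of $z'$ all lie in the same fold. Put
$C_B=18(B+1)$. The certificate is \emph{against} $z\in\Z$ if
\[
z_i=z_{i'}\ \text{ for all }(i,i')\in\mathcal P,\qquad\text{and}\qquad
T\ell(z,z')\le C_Bp.
\]
Thus it lists pairs of networks that $z$ puts together and a nearby labeling $z'$
separates.

\begin{algorithm}[H]
\caption{Network Clustering by Paired Contrasts (\ncpc)}\label{alg:ncpc}
\begin{algorithmic}[1]
\State {\bf Contrast estimation.} For each $z'\in\Z$ and each ordered pair of
folds $F\subset\mathcal C$, $F'\subset\mathcal C'$ in distinct classes, let $i_a$
and $i'_a$ be the $a$-th smallest elements of $\mathcal C\setminus F$ and
$\mathcal C'\setminus F'$. Apply Algorithm~\ref{alg:contrast} to
$(A_{i_a}-A_{i'_a})_{a\le2t}$. Denote the output by $\hat w^{z'}_{ii'}$ for all
$i\in F$, $i'\in F'$.
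\State {\bf Scoring.} Give each certificate of size $p$ the score and penalty
\[
S(z',\mathcal P)=\sum_{(i,i')\in\mathcal P}
\Big(\ip{\hat w^{z'}_{ii'}}{A_i-A_{i'}}-2\rho\|\hat w^{z'}_{ii'}\|^2\Big),
\quad \mathrm{pen}(p)=(C_B+3)\,p\log\frac{eKT}{p}.
\]
\State {\bf Clustering.} Let $\mathrm{crit}(z)$ be the maximum of zero and of
$S(z',\mathcal P)-\mathrm{pen}(|\mathcal P|)$ over the certificates against $z$.
Return a minimizer $\hat z$ of $\mathrm{crit}$ over $\Z$.
\end{algorithmic}
\end{algorithm}

For graphons we use the following \emph{smooth dictionary}. Given integers
$k\ge2$, $r\ge0$ and $\eta\in(k^{-r-1}[k^{r+1}])^n$, let $V(k,r,\eta)$ be the
space of vectors $(g(\eta_u,\eta_v))_{u<v}$, where $g$ is a polynomial of degree
at most $r$ on each square $(\frac{a-1}k,\frac ak]\times(\frac{a'-1}k,\frac{a'}k]$.
The dictionary gives mass $1/2$ to $\R^N$, and mass
\begin{equation}\label{eq:dict}
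\frac{2^{-r-2}}{k(k-1)}\,k^{-2(r+1)n}\qquad\text{to each}\qquad
V(k,r,\eta)+V(k,r,\eta').
\end{equation}
It does not depend on $\alpha$ or $L$.

\section{Theory}\label{sec:theory}
This section states the results and their consequences. They are proved in
Appendix~\ref{sec:proofs}.

\subsection{Results on \ncpc}
\begin{thm}[Oracle inequality]\label{thm:oracle}
Consider the model \eqref{eq:model} and any dictionary. There is a constant $C$,
depending only on $B$, with the following property. Let $s\ge\log K$. Suppose that
for every $l\ne l'$ some $V$ in the dictionary satisfies
\begin{equation}\label{eq:oracle}
\frac{\|P_V(\Pi_l-\Pi_{l'})\|^2}{\rho}\ge
C\bigg(x+\sqrt{\frac{x\dim V}{m}}\bigg),\qquad x=s+\frac{\omega(V)}m.
\end{equation}
Then the output of \ncpc satisfies $\E\,\ell(\hat z,z^*)\le e^{-s}$.
\end{thm}

The theorem needs no eigengap and no lower bound on the link probabilities. With
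the smooth dictionary, the choice $V=\R^N$ shows that $\Delta^2\ge C\Psi_0(s)$
always suffices, where
\[
\Psi_0(s)=s+n\sqrt{s/m}.
\]
If the $\Pi_l$ are blockmodels with $k\ge2$ blocks, the choice $r=0$ in
\eqref{eq:dict} shows that $\Delta^2\ge C\psi_k(s)$ also suffices, where
\begin{equation}\label{eq:psik}
\psi_k(s)=x_k+k\sqrt{x_k/m},\qquad x_k=s+\frac{n\log k}{m}.
\end{equation}
The blocks may have any sizes and may differ between populations.

\subsection{Results on smooth graphon mixtures}
Define $\Psi(s)=\min\{\Psi_0(s),\Psi_\alpha(s)\}$, where
\begin{equation}\label{eq:rate}
\Psi_\alpha(s)=\bar s+(\rho n^2)^{\frac1{2\alpha+1}}
\Big(\frac{\bar s}{m}\Big)^{\frac{\alpha}{2\alpha+1}},\qquad
\bar s=s+\frac{n\log(e+n\rho m)}{m}.
\end{equation}
Our upper bound holds for all positions. Our lower bound holds already for i.i.d.\
uniform positions, as in \cite{msl}. For such positions $\Delta$ is random, and we
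define the minimax risk at separation $b$ by
\[
\mathcal R(b)=\inf_{\tilde z}\ \sup_{z^*\in\Z,\ f_1,\dots,f_K\in\F}
\E\big[\ell(\tilde z,z^*)\,\ind\{\Delta^2\ge b\}\big],
\]
the infimum being over all estimators.

\begin{thm}[Minimax separation]\label{thm:main}
There are constants $c,C>0$, depending only on $\alpha$, $L$ and $B$, such that
the following hold for all $n\ge2$, $K\ge2$, $m\ge3$, $\rho\in(0,1]$ and
$s\ge C\log K$.
\begin{enumerate}
\item[(a)] In every smooth graphon mixture with $\Delta^2\ge C\Psi(s)$, \ncpc with
the smooth dictionary satisfies $\E\,\ell(\hat z,z^*)\le e^{-s}$. This holds for
arbitrary fixed positions, even if each population has its own. In particular,
\[
b\ge C\Psi(s)\quad\Longrightarrow\quad\mathcal R(b)\le e^{-s}.
\]
\item[(b)] Conversely,
\[
0<b\le c\min\{\Psi(s),\rho n^2/K^2\}\quad\Longrightarrow\quad
\mathcal R(b)\ge e^{-s}.
\]
\end{enumerate}
\end{thm}

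We always have $\Delta^2\le\rho n^2/2$. So for fixed $K$ the second term in (b)
only reflects the diameter of the parameter space, and the two bounds match in
every regime. For growing $K$ they match whenever $\Psi(s)\le\rho n^2/K^2$. Since
$\Psi(1)\le\Psi(s)\le s\Psi(1)$ for $s\ge1$, and $T\ell$ is an integer, the next
statement is immediate.

\begin{cor}\label{cor:main}
Fix $K,\alpha,L,B$, and let $n,T,\rho$ vary. \ncpc is consistent if
$\Delta^2/\Psi(1)\to\infty$. It recovers the partition exactly with probability at
least $1-1/T$ if $\Delta^2\ge C\Psi(\log T)$. On the other hand, $\mathcal R(b)$
is bounded away from zero if $b\le c\min\{\Psi(1),\rho n^2\}$.
\end{cor}

The rate $\Psi_\alpha$ comes from balancing the approximation error
$\rho n^2k^{-2\alpha}$ at resolution $1/k$ against
\[
\psi_k(s)\asymp s+k\sqrt{\frac sm}+\frac{n\log k}m+\frac{k\sqrt{n\log k}}m.
\]
The first term is needed even when the $\Pi_l$ are known. The second is the cost
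of learning a contrast when the positions are known. The third is the cost of
locating the nodes when the graphons are known. The fourth arises because the
positions and about $k^2$ coefficients are unknown together.

As an example, take dense Lipschitz graphons ($\rho=\alpha=1$) and fixed $K$.
Table~\ref{tab} gives the critical value $\Psi(1)/n^2$ of $d^2$.

\begin{table}[ht]
\footnotesize\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|ccc|}\hline
Number of networks & \ncge bound \eqref{eq:old} & No structure & Minimax rate\\
\hline\hline
$T\le\log^2n$ & $n^{-1}\log n$ & $n^{-1}T^{-1/2}$ & $n^{-1}T^{-1/2}$\\
$\log^2n\le T\le n\log n$ & $n^{-1}\log n$ & $n^{-1}T^{-1/2}$ &
 $n^{-1}T^{-2/3}(\log n)^{1/3}$\\
$n\log n\le T\le n^2$ & $n^{-1}\log n$ & $n^{-1}T^{-1/2}$ & $n^{-4/3}T^{-1/3}$\\
$T\ge n^2$ & $n^{-1}\log n$ & $n^{-2}$ & $n^{-2}$\\ \hline
\end{tabular}
\caption{Order of the critical $d^2$ for dense Lipschitz graphons. The column ``No
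structure'' is $\Psi_0(1)/n^2$.}\label{tab}
\end{table}

Smoothness is of no help until $T$ reaches $\log^2n$. In the second regime the
transition is abrupt. There $\Psi(s)\asymp\Psi(1)$ for $1\le s\le n\log n/T$, so
multiplying the separation by a constant takes the minimax risk from a constant
down to $\exp(-n\log n/T)$. In the third regime the unknown positions no longer
affect the rate.

\section{Discussion}\label{sec:disc}
We have found the order of the separation needed to cluster a mixture of H\"older
graphons on common nodes. It can be far below the error of graphon estimation, and
also polynomially below the threshold for mixtures without structure.

The result is information-theoretic. \ncpc searches over labelings and averages
over discretized positions, so it is not a practical substitute for \ncge, and we
report no simulations. There is evidence of computational barriers in related
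models \cite{lx,lzz,egv25}, and we do not claim that $\Psi$ is attainable in
polynomial time. The procedure also uses $K$, the bound $\rho$ and the bounds on
the class sizes, and it needs at least three networks per class. Finally, our
constants are far from sharp.

\appendix
\section{Proofs and related discussions}\label{sec:proofs}

\subsection{\ncpc}
Let $Y=A-A'$, where $A,A'$ are independent networks with means
$\Pi,\Pi'\in[0,\rho]^N$. Put $\delta=\Pi-\Pi'$ and
\[
G_a(w)=\ip w\delta-a\rho\|w\|^2.
\]
The entries of $Y$ are independent, and each takes each of the values $\pm1$ with
probability at most $\rho$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:mgf}
\E e^{\ip wY}\le\exp\big(\ip w\delta+2\rho\|w\|^2\big),\qquad w\in[-1,1]^N.
\end{equation}

The next inequality is an instance of reverse hypercontractivity \cite{mos}. We
include a proof of the form we need.

\begin{prop}[Reverse hypercontractivity]\label{prop:rh}
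Let $(X_e,X'_e)$ be finitely many independent pairs with values in a finite set.
Suppose that $\P(X'_e=x'\mid X_e=x)\ge\frac14\P(X'_e=x')$ for all $e,x'$ and all
$x$ in the support of $X_e$. Then for every event $\mathcal A$ of positive
probability determined by $X'$,
\[
\E\big[\P(\mathcal A\mid X)^{-1/32}\big]\le1/\P(\mathcal A).
\]
\end{prop}

\begin{proof}
Put $\gamma=1/32$, and let $Q$ be the transition kernel from $X$ to $X'$. By
monotone convergence it is enough to show, for $f>0$, that
\begin{equation}\label{eq:rh}
\E\big[(Qf(X))^{-\gamma}\big]\cdot\E\big[f(X')^\gamma\big]\le1.
\end{equation}

First take one coordinate, with marginals $\mu,\mu'$, and normalize $\E f(X')=1$.
We can write $Q(x,\cdot)=\frac14\mu'+\frac34\tilde Q(x,\cdot)$ for a kernel
$\tilde Q$ with $\mu\tilde Q=\mu'$. By Jensen's inequality the first factor in
\eqref{eq:rh} is at most $\E[(\frac14+\frac34f(X'))^{-\gamma}]$. The function
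$\varphi(x)=(\frac14+\frac34x)^{-\gamma}+x^\gamma$ is concave on $(0,\infty)$.
Indeed, with $u=3x/(1+3x)$, the ratio of the positive term of $\varphi''$ to the
absolute value of its negative term is
\[
\frac{33}{31}\big(12u^{63}(1-u)^2\big)^{1/32}\le
\frac{33}{31}\Big(\frac{48}{65^2}\Big)^{1/32}<1.
\]
So the two factors in \eqref{eq:rh} have sum at most $\varphi(1)=2$, and hence
product at most one.

Now suppose \eqref{eq:rh} holds for two independent groups of coordinates, with
kernels $Q_1,Q_2$. Let $F(x_2')=\|f(\cdot,x_2')\|_\gamma$, where
$\|g\|_\gamma=(\E g(X_1')^\gamma)^{1/\gamma}$. This functional is concave on
positive functions. Therefore, for each $x_2$,
\[
\E\big[(Q_1Q_2f(X_1,x_2))^{-\gamma}\big]\le\|Q_2f(\cdot,x_2)\|_\gamma^{-\gamma}
\le(Q_2F(x_2))^{-\gamma}.
\]
The mean of the right side over $X_2$ is at most
$1/\E F(X_2')^\gamma=1/\E f(X')^\gamma$. Induction finishes the proof.
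\end{proof}

\begin{prop}[Quality of the contrast]\label{prop:contrast}
Run Algorithm~\ref{alg:contrast} on $2t$ independent copies of $Y$. Suppose that a
subspace $V$ of the dictionary, of dimension $D$, and a positive integer
$j\ge\omega(V)/t$ satisfy
\[
H:=\|P_V\delta\|^2/\rho\ge10^4\big(j+\sqrt{Dj/t}\big).
\]
Then $\P(G_4(\hat w)<12j)\le4e^{-j/32}$.
\end{prop}

\begin{proof}
Let $\mathcal W=\{w\in[-1,1]^N:G_8(w)\ge17j\}$.

\emph{Step 1.} Consider $y$ and $w$ computed with the given $V$ and $j$. Each entry
satisfies $|w_e|\le|y_e|$, $|w_e-y_e|\le y_e^2$ and $|\delta_e|\le\rho$. Hence
\[
G_8(w)\ge\ip y\delta-9\rho\|y\|^2.
\]
The vector $\bar Y'$ has mean $\delta/2$ and independent entries of variance at
most $2\rho/t$. Thus
\[
\E\ip y\delta=\frac{\kappa H}2,\qquad
\mathrm{Var}\ip y\delta\le\frac{2\kappa^2H}t,\qquad
\rho\,\E\|y\|^2\le\kappa^2\Big(\frac H4+\frac{2D}t\Big).
\]
By the inequalities of Chebyshev and Markov, each of the events
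$\ip y\delta\ge\kappa H/4$ and $\rho\|y\|^2\le\kappa^2(H+8D/t)$ has probability at
least $3/4$. When both occur, the definition of $\kappa$ gives
\[
G_8(w)\ge\frac{\kappa H}8-\frac{72\kappa^2D}t\ge\frac{10^4j}{576}-\frac j{72}\ge17j.
\]
So the event $\mathcal A=\{w\in\mathcal W\}$, which is determined by the resampled
entries, has probability at least $1/2$.

\emph{Step 2.} The law $\mu$ of an entry of $Y$ satisfies $\mu\le3\nu$. After
resampling its law is $\mu'=(\mu+\nu)/2\le2\nu$, and the transition kernel is at
least $\nu/2\ge\mu'/4$. Proposition~\ref{prop:rh} and Markov's inequality show
that $\P(\mathcal A\mid Y_1,\dots,Y_t)\ge e^{-tj}$ outside an event of probability
at most $2e^{-tj/32}$. In that case
\begin{equation}\label{eq:mass}
\pi(\mathcal W)\ge e^{-\omega(V)}2^{-j}e^{-tj}\ge e^{-3tj}.
\end{equation}

\emph{Step 3.} Condition on $Y_1,\dots,Y_t$ satisfying \eqref{eq:mass}. By
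\eqref{eq:mgf}, $\E e^{S(w)}\le e^{tG_4(w)}$ and $\E e^{-S(w)}\le e^{-tG_8(w)}$.
With probability at least $1-2e^{-tj}$ we therefore have
\[
\int e^{S-tG_4}\,d\pi\le e^{tj},\qquad
\int e^{-S}\,d\pi(\cdot\mid\mathcal W)\le e^{-16tj}.
\]
The second inequality, Jensen's inequality and \eqref{eq:mass} give
$\int e^Sd\pi\ge e^{13tj}$. Since $e^{-tG_4}$ is convex,
\[
e^{-tG_4(\hat w)}\le\frac{\int e^{S-tG_4}d\pi}{\int e^Sd\pi}\le e^{-12tj}.\qedhere
\]
\end{proof}

\begin{prop}[Existence of certificates]\label{prop:cert}
If $z\in\Z$ and $\ell(z,z^*)>0$, then some certificate $(z^*,\mathcal P)$ is
against $z$.
\end{prop}

\begin{proof}
Take a maximal collection of disjoint pairs $(i,i')$ with $z_i=z_{i'}$ and
$z_i^*\ne z^*_{i'}$, and let $p_1$ be its size. By maximality, the unpaired
indices in any class of $z$ lie in a single class of $z^*$. At most $2p_1/m$
classes of $z^*$ have no unpaired index. For each of the others, choose a class of
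$z$ that contains one of its unpaired indices. The chosen classes are distinct, so
this assignment extends to a permutation of the labels. Under it, an index can be
mislabeled only if it is paired or lies in one of the at most $2p_1/m$ unchosen
classes of $z$. Hence $T\ell(z,z^*)\le2(B+1)p_1$.

Choose one fold of each class of $z^*$, uniformly and independently, and keep the
pairs with both indices in chosen folds. Each pair is kept with probability $1/9$.
Some choice therefore keeps $p\ge p_1/9>0$ pairs, and then $T\ell(z,z^*)\le C_Bp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\sigma=C's\ge1$, where $C'=C'(B)$ is chosen below. We use two properties of a
certificate $(z',\mathcal P)$ of size $p$.

First, the contrasts in its score depend only on unpaired networks. Given these
networks, the $p$ terms of the score are independent.

Second, as a function of the data, the score is determined by the partition $z'$,
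the set of paired indices and, for each of them, its place in its pair and the
class of its partner. This is because all pairs between the same ordered pair of
classes use the same contrast. A given partition thus has at most
$\binom T{2p}(2K)^{2p}\le(eKT/p)^{2p}$ distinct score functions of size $p$.

\emph{The true labeling has a small criterion.} Put $x=p/(KT)$. The sum over all
labelings of $x$ raised to the Hamming distance from $z^*$ is at most $(1+Kx)^T$.
So the number of partitions $z'$ with $T\ell(z^*,z')\le C_Bp$ is at most
$x^{-C_Bp}e^p\le(eKT/p)^{C_Bp}$. In a certificate against $z^*$, the two networks
of each pair have the same mean, so $\E e^{S(z',\mathcal P)}\le1$ by
\eqref{eq:mgf}. A union bound over score functions gives
\[
\P(\mathrm{crit}(z^*)\ge\sigma)\le e^{-\sigma}\sum_{1\le p\le T/2}(eKT/p)^{-p}
\le e^{-\sigma}.
\]

\emph{Distant labelings have a large criterion.} Let $\mathcal E$ be the event that
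each of the at most $9K^2$ contrasts of $z^*$ has $G_4(\hat w)\ge12\sigma$, with
$\delta$ the difference of the corresponding means. Recall that $t\ge m/5$. If $C$
in \eqref{eq:oracle} is large in terms of $C'$, Proposition~\ref{prop:contrast}
applies with $j=\lceil\sigma+\omega(V)/t\rceil$. It gives
$\P(\mathcal E^c)\le36K^2e^{-\sigma/32}$.

Fix a certificate $(z^*,\mathcal P)$ of size $p$. The event that the contrasts it
uses all have $G_4\ge12\sigma$ contains $\mathcal E$ and depends only on unpaired
networks. On that event, \eqref{eq:mgf} bounds the conditional mean of
$e^{-S(z^*,\mathcal P)}$ by $e^{-12p\sigma}$. Hence
\[
\P\big(S(z^*,\mathcal P)\le6p\sigma,\ \mathcal E\big)\le e^{-6p\sigma}.
\]
Let $p_0=eKTe^{-\sigma/(C_B+3)}$. For $p\ge p_0$ we have
$\mathrm{pen}(p)\le p\sigma$, and $z^*$ has at most $e^{p\sigma}$ score functions
of size $p$. Also $\sum_{p\ge1}e^{-5p\sigma}\le e^{-\sigma}$. So outside an event
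of probability at most $\P(\mathcal E^c)+2e^{-\sigma}$, every certificate
$(z^*,\mathcal P)$ of size $p\ge p_0$ satisfies
\[
S(z^*,\mathcal P)-\mathrm{pen}(p)\ge5\sigma>\mathrm{crit}(z^*).
\]
No such certificate can then be against the minimizer $\hat z$, and
Proposition~\ref{prop:cert} yields $T\ell(\hat z,z^*)\le C_Bp_0$. We conclude that
\[
\E\,\ell(\hat z,z^*)\le eC_BKe^{-\sigma/(C_B+3)}+36K^2e^{-\sigma/32}+2e^{-\sigma}.
\]
As $s\ge\log K\ge\log2$, this is at most $e^{-s}$ for large enough $C'$.
\end{proof}

\subsection{The upper bound for smooth graphons}
From now on, constants depend only on $\alpha,L,B$. The next proposition selects
the resolution used in both halves of Theorem~\ref{thm:main}.

\begin{prop}[Choice of resolution]\label{prop:k}
Let $s\ge1$, $R=\rho n^2$, $y=\min\{\Psi_\alpha(s),R\}$ and
$k=\lceil2(R/y)^{1/(2\alpha)}\rceil$. Then $k\ge2$,
\[
Rk^{-2\alpha}\asymp y\qquad\text{and}\qquad
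y\lesssim\psi_k(s)\lesssim\Psi_\alpha(s).
\]
\end{prop}

\begin{proof}
The first two claims hold because $R/y\ge1$. Write $v=n\rho m$,
$\Lambda=\log(e+v)$ and $\Psi_\alpha(s)=\bar s+u$. The definition of $u$ gives
\begin{equation}\label{eq:u}
(R/u)^{1/(2\alpha)}\sqrt{\bar s/m}=u,\qquad
R/u=(R^2m/\bar s)^{\alpha/(2\alpha+1)}.
\end{equation}

We claim that $x_k\asymp\bar s$. Since $R/y\le\max\{1,R/\bar s\}\le\max\{1,v\}$,
we have $\log k\lesssim\Lambda$ and so $x_k\lesssim\bar s$. The reverse bound is
clear if $s\ge n\Lambda/m$. Otherwise $\bar s\le2n\Lambda/m$, and
\[
\frac Ry\ge\frac12\min\Big\{\frac R{\bar s},\frac Ru\Big\}\ge
\frac12\min\Big\{\frac v{2\Lambda},
\Big(\frac{v^2}{2\Lambda}\Big)^{\alpha/(2\alpha+1)}\Big\}.
\]
Hence $\log k\gtrsim\Lambda$ when $v$ exceeds a constant. For smaller $v$ the same
follows from $k\ge2$. This proves the claim.

If $y=R$, then $k=2$ and $\psi_k\lesssim\bar s$. If $y<R$, then $y\ge u$, and
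\eqref{eq:u} gives $k\sqrt{x_k/m}\lesssim u$. So $\psi_k\lesssim\Psi_\alpha$ in both
cases. Finally, if $u\le\bar s$, then $\psi_k\ge x_k\gtrsim\bar s\ge y/2$. If
$u>\bar s$, then $y\le2u$, and \eqref{eq:u} gives
$\psi_k\ge k\sqrt{x_k/m}\gtrsim u\ge y/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\Psi=\Psi_0$, apply Theorem~\ref{thm:oracle} with $V=\R^N$. Otherwise take $k$
from Proposition~\ref{prop:k} and $r=\lceil\alpha\rceil-1$. Round the positions of
population $l$ to a vector $\eta^l$ on the grid $k^{-r-1}[k^{r+1}]$. This changes
the values of $f_l$ by $O(k^{-(r+1)\min\{\alpha,1\}})=O(k^{-\alpha})$. On each
square of side $1/k$, $f_l$ is within $O(k^{-\alpha})$ of a Taylor polynomial of
degree $r$. So $\Pi_l-\Pi_{l'}$ is entrywise within $O(\rho k^{-\alpha})$ of an
element of $V=V(k,r,\eta^l)+V(k,r,\eta^{l'})$. By Pythagoras' theorem,
\[
\|P_V(\Pi_l-\Pi_{l'})\|^2/\rho\ge\Delta^2-O(\rho n^2k^{-2\alpha})
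\ge\Delta^2-O(\Psi_\alpha(s)).
\]
Moreover $\dim V\le2(r+1)^2k^2$ and $\omega(V)\lesssim n\log k$. The right side of
\eqref{eq:oracle} is therefore $O(\psi_k(s))=O(\Psi_\alpha(s))$, and
Theorem~\ref{thm:oracle} applies.
\end{proof}

\subsection{The lower bound}
In this subsection the positions are i.i.d.\ uniform. Put
$\tau=4Bm\rho/(1-\rho/2)\le8Bm\rho$. We first reduce the problem to a second moment
bound, allowing some side information $\Gamma$ to be revealed to the estimator.

\begin{prop}[Reduction to an overlap bound]\label{prop:reduce}
Let $g$ be a random function with finitely many possible values, independent of
$\xi$, such that $|g|\le1/8$ and $\frac12+g\in\F$. Put
$\theta=(g(\xi_u,\xi_v))_{u<v}$. Let $\Gamma$ be a function of $\xi$, and let
$\theta'$ be a conditionally independent copy of $\theta$ given $\Gamma$. Suppose
that on an event $\G\in\sigma(\Gamma)$ with $\P(\G)\ge1/200$,
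\begin{equation}\label{eq:overlap}
\rho\|\theta\|^2\ge b\qquad\text{and}\qquad
\log\E\big[e^{\tau\ip\theta{\theta'}}\mid\Gamma\big]\le12+\frac{ms}8.
\end{equation}
If $b\le\rho n^2/(64K^2)$ and $s\ge C\log K$ for a large enough $C=C(B)$, then
$\mathcal R(b)\ge e^{-s}$.
\end{prop}

\begin{proof}
Take $f_1=\frac12$, $f_2=\frac12+g$ and $f_l=(l-2)/(4K)$ for $l\ge3$. Every pair
other than $(f_1,f_2)$ differs pointwise by at least $1/(4K)$. Since $N\ge n^2/4$,
we get $\Delta^2\ge b$ on $\G$. Condition on a value of $\Gamma$ in $\G$.

Let $Q$ be the law of a network from population 1. Let $\bar P_i$ be the joint law
of $i$ networks from population 2, averaged over $\theta$, and put
$E_i=\KL(\bar P_i\|Q^{\otimes i})$. Then
\[
E_{2Bm}\le\log\big(1+\chi^2(\bar P_{2Bm}\|Q^{\otimes2Bm})\big)
=\log\E\prod_e\Big(1+\frac{2\rho\,\theta_e\theta_e'}{1-\rho/2}\Big)^{2Bm}
\le12+\frac{ms}8.
\]
By the chain rule, $E_i-E_{i-1}$ is the expected divergence from $Q$ of the
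predictive law of the $i$-th network given the first $i-1$. These predictive laws
form a martingale and the divergence is convex. So the increments are nonnegative
and nondecreasing, and
\begin{equation}\label{eq:incr}
E_i-E_{i-1}\le E_{2Bm}/(Bm)\le4+s/8\qquad(i\le Bm).
\end{equation}

Fix a labeling in $\Z$ and $p=\lfloor m/2\rfloor$ disjoint pairs, each with one
index in class 1 and one in class 2. For $x\in\{0,1\}^p$, let $z^x\in\Z$ be
obtained by swapping the labels in the pairs with $x_j=1$. Every class has at least
$p$ indices that are never swapped. Any permutation other than the identity
therefore makes at least $2p$ errors, and so $T\ell(z^x,z^{x'})=2\|x-x'\|_1$. Given
an estimator $\tilde z$, let $z^{\tilde x}$ be the nearest of these labelings. The
triangle inequality gives $T\ell(\tilde z,z^x)\ge\|\tilde x-x\|_1$.

Let $x$ be uniform, and consider estimating $x_j$ with the other bits known. If
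class 2 has size $i$, then $i-1$ of its networks are identified. Let $\mathcal L$ be
the density, with respect to $Q$, of the predictive law given these networks. The
other networks outside pair $j$ carry no information. The conditional Bayes error
is
\[
\frac12\iint\min\{\mathcal L(A),\mathcal L(A')\}\,Q(dA)Q(dA')
\ge\frac12\Big(\int\min\{\mathcal L,1\}\,dQ\Big)^2
\ge\frac18e^{-2\KL(\mathcal LQ\|Q)}.
\]
The last step is the inequality $\int\min\{dP,dQ\}\ge\frac12e^{-\KL(P\|Q)}$
\cite[Lemma 2.6]{tsybakov}. By Jensen's inequality and \eqref{eq:incr}, each bit is
wrong with probability at least $\frac18e^{-8-s/4}$. Since $p/T\ge1/(3BK)$,
\[
\mathcal R(b)\ge\frac{e^{-8-s/4}}{4800BK}\ge e^{-s}.\qedhere
\]
\end{proof}

\begin{prop}[Lower bound at a given resolution]\label{prop:lower}
There are $c,C>0$ such that $\mathcal R(b)\ge e^{-s}$ whenever $s\ge C\log K$ and,
for some integer $k\ge2$,
\[
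0<b\le c\min\{\Psi_0(s),\ \psi_k(s),\ \rho n^2k^{-2\alpha},\ \rho n^2/K^2\}.
\]
\end{prop}

\begin{proof}
The constant $c$ is chosen last, and the constants implicit in $\lesssim$ do not
depend on it. Since $\psi_n\ge\Psi_0$, we may assume that $k\le n$. Note that
\[
\psi_k(s)\le s+k\sqrt{s/m}+\big(n\log k+k\sqrt{n\log k}\big)/m.
\]
So either $b\le3c(s+k\sqrt{s/m})$, which we call Case 1, or
\begin{equation}\label{eq:cases}
b\le2cn\sqrt{s/m}\qquad\text{and}\qquad
b\le\frac{3c}m\max\big\{n\log k,\ k\sqrt{n\log k}\big\}.
\end{equation}
Let $k_0$ be a large absolute constant. Case 2 is \eqref{eq:cases} with $k\ge k_0$
and $k^2>n\log k$. Case 3 is the remainder of \eqref{eq:cases}.

Fix a $C^\infty$ function $h$ supported in $(0,1)$, with $|h|\le1$,
$h(1-x)=-h(x)$ and $\int h^2\ge1/2$. At resolution $k$, put
$I_a=(\frac{a-1}k,\frac ak]$, $h_a(x)=h(kx-a+1)$ and $N_a=\#\{u:\xi_u\in I_a\}$. We
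use functions of the form
\begin{equation}\label{eq:g}
g(x,y)=\epsilon\sum_{a,a'\in[k]}\beta_{aa'}h_a(x)h_{a'}(y),
\end{equation}
with $\beta$ symmetric and $|\beta_{aa'}|\le1$. The terms have disjoint supports, so
the derivatives of order $j$ of $g$ are $O(\epsilon k^j)$. Hence $|g|\le1/8$ and
$\frac12+g\in\F$ as soon as $\epsilon k^\alpha$ is below a small constant. We also
use the bound $\P(X\ge x)\le(e\E X/x)^x$ for binomial $X$ and $x\ge\E X$.

In Cases 1 and 2, $\beta$ has zero diagonal and independent uniform signs above it,
and $\epsilon^2=16b/(\rho N)$. Then $\epsilon^2k^{2\alpha}\le64c$, as required, and
\[
\lambda:=\tau\epsilon^2\lesssim mb/n^2.
\]
The variable $\|\theta\|^2/\epsilon^2$ depends only on the unordered set of
positions. It lies in $[0,N]$ and has mean $N(1-1/k)(\int h^2)^2\ge N/8$. So the
event $\G_0=\{\rho\|\theta\|^2\ge b\}$ has probability at least $1/15$.

\medskip\noindent\textbf{Case 1: all positions are revealed.}
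Let $\Gamma=\xi$ and $\G=\G_0\cap\{\sum_aN_a^2\le100n^2/k\}$. Since
$\E\sum_aN_a^2\le2n^2/k$, we have $\P(\G)\ge\frac1{15}-\frac1{50}$. With
$M_a=\sum_uh_a(\xi_u)^2\le N_a$, on $\G$,
\[
\log\E[e^{\tau\ip\theta{\theta'}}\mid\Gamma]
=\sum_{a<a'}\log\cosh(\lambda M_aM_{a'})
\le\min\Big\{\lambda n^2,\ \lambda^2\Big(\sum_aN_a^2\Big)^2\Big\}
\lesssim\min\Big\{mb,\frac{m^2b^2}{k^2}\Big\}.
\]
Either $b\le6cs$ or $b\le6ck\sqrt{s/m}$, so \eqref{eq:overlap} holds for small $c$.

\medskip\noindent\textbf{Case 2: positions and coefficients are hidden.}
Here \eqref{eq:cases} gives
\begin{equation}\label{eq:lambda}
\lambda n\lesssim c\sqrt{ms},\qquad\lambda\lesssim c\,k\sqrt{n\log k}/n^2.
\end{equation}
Put $q=10n/k\ge10$, and call $I_a$ \emph{crowded} if $N_a>q$. Let $\Gamma$ consist
of the unordered set of positions and the pairs $(u,\xi_u)$ with $\xi_u$ in a
crowded interval. Call the other nodes \emph{hidden}, and let $n'$ be their number.
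Given $\Gamma$, the remaining positions are assigned to the hidden nodes by a
uniformly random bijection. Let
\[
\G=\G_0\cap\Big\{\sum_{a:N_a>q}N_a^2\le\frac n2\Big\}
\cap\Big\{\max_aN_a\le q+10\log n\Big\}.
\]
The sum has mean at most $k\sum_{j\ge11}j^2(e/10)^j\le10^{-3}n$. The last event
fails with probability at most $k(e/10)^{10\log n}\le n^{-12}$. Hence
$\P(\G)\ge1/20$. Condition on a value of $\Gamma$ in $\G$, and note that
$n'\ge n/2$.

\emph{Averaging over the signs.} Let $(\beta',\xi')$ generate $\theta'$. Define
$n\times k$ matrices by $U_{ua}=h_a(\xi_u)$ and $U'_{ua}=h_a(\xi_u')$, and let
$M=U^\top U'$. The columns of $U$ are orthogonal, as are those of $U'$, so
$\|M\|_{op}\le\max_aN_a$. By \eqref{eq:lambda} and $n\log k<k^2\le n^2$,
\[
\lambda\|M\|_{op}^2\lesssim
c\Big(\frac{\sqrt{n\log k}}k+\frac{(\log n)^{5/2}}{\sqrt n}\Big)\lesssim c,
\]
so we may assume that $\lambda\|M\|^2_{op}\le1/2$. Let $\varepsilon,\varepsilon'$
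be the vectors of signs above the diagonals of $\beta,\beta'$. Since
$U\beta U^\top$ has zero diagonal,
\[
\tau\ip\theta{\theta'}=\frac\lambda2\,\mathrm{trace}(\beta M\beta'M^\top)
=\lambda\,\varepsilon^\top J\varepsilon'.
\]
Here $J$ is the compression of $M\otimes M$ to the orthonormal vectors
$(e_a\otimes e_{a'}+e_{a'}\otimes e_a)/\sqrt2$, $a<a'$. In particular
$\|J\|_{op}\le\|M\|_{op}^2$ and $\|J\|_F\le\|M\|_F^2$. Let $Z$ be a standard
Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice, with the positions fixed,
\begin{align}
\E e^{\lambda\varepsilon^\top J\varepsilon'}
&\le\E e^{\lambda^2\|J\varepsilon'\|^2/2}
=\E e^{\lambda Z^\top J\varepsilon'}
\le\E e^{\lambda^2\|J^\top Z\|^2/2}\notag\\
&=\det(I-\lambda^2JJ^\top)^{-1/2}\le e^{\lambda^2\|M\|_F^4}.\label{eq:chaos}
\end{align}

\emph{Averaging over the positions.} Let $N_{aa'}$ count the hidden nodes with
$(\xi_u,\xi'_u)\in I_a\times I_{a'}$, and put
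$W=\sum_{a,a'}N_{aa'}(N_{aa'}-1)\le nq$. The crowded intervals contribute at most
$n/2$ to $\|M\|_F^2$, and the others at most $n'+W$. So $\|M\|_F^2\le2n+W$. We claim
that for an absolute constant $C_1$,
\begin{equation}\label{eq:W}
\E e^{\gamma W}\le e^{C_1\gamma n},\qquad\gamma=\frac{\log k}{2q}.
\end{equation}

To prove this, condition also on $\xi$. Call a set of at least two hidden nodes a
\emph{group} if their $\xi$-positions lie in one interval. There are at most
$nq^{j-1}/j!$ groups of size $j$, and none with $j>q$. Say that a group
\emph{survives} if its $\xi'$-positions also lie in one interval. Consider disjoint
groups of sizes $j_1,j_2,\dots$ with total $v$. As
$n'(n'-1)\cdots(n'-v+1)\ge(n'/e)^v$, they all survive with probability at most
\[
\Big(\frac e{n'}\Big)^v\prod_in'q^{j_i-1}\le\prod_i\chi^{j_i-1},\qquad
\chi=\frac{2e^2q}n=\frac{20e^2}k.
\]
Let $\phi(j)=e^{\gamma j(j-1)}-1\le\gamma j^2e^{\gamma j(j-1)}$, and expand
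$e^{\gamma W}=\prod_{a,a'}(1+\phi(N_{aa'}))$. The nonzero terms correspond to
distinct families of disjoint surviving groups. Taking expectations, and then
dropping disjointness, gives
\[
\E e^{\gamma W}\le\prod_{\text{groups }\mathcal J}
\big(1+\phi(|\mathcal J|)\chi^{|\mathcal J|-1}\big)
\le\exp\Big(\gamma n\sum_{2\le j\le q}\frac{j^2}{j!}(q\chi e^{\gamma j})^{j-1}\Big).
\]
If $k_0$ is large, then $q\chi\le200e^2/\log k\le1$ and
$\chi e^{\gamma q}=20e^2/\sqrt k\le1/10$. By convexity,
$e^{\gamma j}\le1+(j/q)e^{\gamma q}$ for $j\le q$. Hence
$q\chi e^{\gamma j}\le1+j/10$. This proves \eqref{eq:W} with
$C_1=\sum_{j\ge2}j^2(1+j/10)^j/j!$, which is finite because $e<10$.

Put $W_+=\max\{W-C_1n,0\}\le nq$. Then $\E e^{\gamma W_+}\le2$ by \eqref{eq:W}, and
\[
\|M\|_F^4\le2(2+C_1)^2n^2+2nqW_+.
\]
For small $c$, \eqref{eq:lambda} gives $\lambda^2\le k^2\log k/(400n^3)$, that is,
$2\lambda^2nq\le\gamma$. Together with \eqref{eq:chaos} and the first bound in
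\eqref{eq:lambda}, this yields
\[
\log\E[e^{\tau\ip\theta{\theta'}}\mid\Gamma]\le\log2+2(2+C_1)^2\lambda^2n^2
\le\log2+ms/8.
\]

\medskip\noindent\textbf{Case 3: only the positions are hidden.}
Now $b\le2cn\sqrt{s/m}$ and $b\lesssim cn\log k/m$. We work at the coarser
resolution
\[
k_1=\lfloor k^\vartheta\rfloor,\qquad
\vartheta=\min\Big\{\frac14,\frac{2\alpha}{2\alpha+1}\Big\},
\]
and define $I_a,h_a,N_a$ accordingly. Note that $k_1^4\le n$ and
$\log(2k_1)\ge\vartheta\log k$. In \eqref{eq:g}, take $\beta$ to be the identity
and $\epsilon^2=8k_1b/(\rho N)$. Then
$\epsilon^2k_1^{2\alpha}\le32c\,k_1^{2\alpha+1}k^{-2\alpha}\le32c$, as required.
Write $\lambda=\tau\epsilon^2=\zeta k_1/n$. We have $\zeta\lesssim mb/n$, and so
$\zeta\lesssim c\sqrt{ms}$ and $\zeta\lesssim c\log(2k_1)$. For small $c$,
\begin{equation}\label{eq:zeta}
32\zeta^2\le ms/8,\qquad16\zeta e^{4\zeta}\le k_1.
\end{equation}

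Let $q=8n/k_1$, $\G=\{\rho\|\theta\|^2\ge b,\ \max_aN_a\le q\}$ and
$\Gamma=\ind_\G$. The variable $X=\|\theta\|^2/\epsilon^2$ has mean at least
$N/(4k_1)$. It is at most the number of pairs of nodes sharing an interval, which is
a sum of pairwise independent indicators. Hence
$\E X^2\le(N/k_1)^2+N/k_1\le2(N/k_1)^2$. The Paley--Zygmund inequality gives
$\P(X\ge N/(8k_1))\ge1/128$. Also
$\P(\max_aN_a>q)\le k_1(e/8)^{8k_1}<10^{-3}$. Thus $\P(\G)\ge1/200$.

Let $\xi,\xi'$ be independent unconditioned samples. Let $N_{aa'}$ count the nodes
with $(\xi_u,\xi_u')$ in the cell $I_a\times I_{a'}$, and for such a node put
$\eta_u=h_a(\xi_u)h_{a'}(\xi_u')$. Given the cells of all nodes, the $\eta_u$ are
i.i.d., symmetric and bounded by one. Moreover $\tau\ip\theta{\theta'}$ is the sum
of $\lambda\eta_u\eta_v$ over the pairs $u<v$ in a common cell. Put
$\Phi(j)=\E\exp(\lambda\sum_{u<v\le j}\eta_u\eta_v)$. On $\G$ we then have
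\begin{equation}\label{eq:cells}
\E[e^{\tau\ip\theta{\theta'}}\mid\Gamma]\le
200^2\,\E\prod_{a,a'}\Phi(N_{aa'})\ind\{N_{aa'}\le q\}.
\end{equation}

For $j\le q$ we have $\Phi(j)\le e^{\lambda j^2/2}\le e^{4\zeta j}$. If
$\lambda j\le1/2$, we also have $\Phi(j)\le e^{\lambda^2j^2/2}$. Indeed, condition on
the $|\eta_u|$ and put $v=\sum_{u\le j}\eta_u^2\le j$. Gaussian linearization, as in
\eqref{eq:chaos}, bounds the conditional expectation by
$e^{-\lambda v/2}(1-\lambda v)^{-1/2}\le e^{\lambda^2v^2/2}$.

Let $\mu=n/k_1^2\ge k_1^2$, so that $\lambda\mu=\zeta/k_1\le1/16$. Put
$\phi(j)=\Phi(j)\ind\{8\mu<j\le q\}$. Then
\[
\Phi(j)\ind\{j\le q\}\le e^{32\zeta^2/k_1^2}(1+\phi(j))\qquad\text{for all }j.
\]
For $8\mu<j\le1/(2\lambda)$ we have $\phi(j)\mu^j/j!\le e^{1/8}(e/8)^j\le2^{-j}$.
For $j>1/(2\lambda)$, \eqref{eq:zeta} gives
$\phi(j)\mu^j/j!\le(2e\zeta e^{4\zeta}/k_1)^j\le2^{-j}$. Under the multinomial law,
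prescribed distinct cells have counts $j_1,j_2,\dots$ with probability at most
$\prod_i\mu^{j_i}/j_i!$. Expanding the product,
\[
\E\prod_{a,a'}(1+\phi(N_{aa'}))\le\Big(1+\sum_{j>8\mu}2^{-j}\Big)^{k_1^2}
\le\exp(\mu2^{1-8\mu})\le e.
\]
So the logarithm of \eqref{eq:cells} is at most
$2\log200+1+32\zeta^2\le12+ms/8$.

\medskip
In all three cases \eqref{eq:overlap} holds, and Proposition~\ref{prop:reduce}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $k$ from Proposition~\ref{prop:k}. Both $\psi_k(s)$ and
$\rho n^2k^{-2\alpha}$ are at least a constant multiple of
$\min\{\Psi_\alpha(s),\rho n^2\}$. The minimum in Proposition~\ref{prop:lower} is
therefore at least a constant multiple of $\min\{\Psi(s),\rho n^2/K^2\}$, and the
claim follows.
\end{proof}

\end{document}
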